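# Tight Social Regret of Extra Prediction in Games with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards arrive $m$ rounds late, Weighted Optimistic Follow-the-Regularized-Leader (WOFTRL) compensates by counting the latest observed reward $n$ extra times. Fujimoto, Abe, and Ariu proved that $n=m+1$ gives social regret $O(m^2)$ in general-sum games. This study determines the worst-case social regret of WOFTRL, up to constant factors, for every delay, weight, horizon $T$, and continuous strongly convex regularizer. With the best learning rate, it is

$$\min\Big\{T,\ \sqrt{(m+1-n)T}+(m^2T)^{1/3}\Big\}\ \text{ if } n\le m,\qquad \min\Big\{T,\ (n^2T)^{1/3},\ \frac{n^2}{n-m}\Big\}\ \text{ if } n>m.$$

Thus no regularizer or learning rate improves the quadratic bound at $n=m+1$. A learning rate above a constant multiple of $1/m^2$ already causes linear regret in some game. In contrast, the weight $n=2m$ attains the optimal $\Theta(m)$. We also obtain the optimal delay factor in the $T^{1/4}$ bound on individual regret, and show that the entropic regularizer breaks the quadratic barrier in poly-matrix zero-sum games.

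## 1 Introduction

Optimistic algorithms add a prediction of the next reward to the rewards already observed. If every player of a normal-form game uses Optimistic Follow-the-Regularized-Leader (OFTRL), the sum of their regrets stays bounded [1, 2]. Fujimoto, Abe, and Ariu [3] showed that a time delay destroys this guarantee. They restored it with WOFTRL, which replaces each of the $m+1$ missing rewards by the latest observed one. The resulting social regret is $O(m^2)$.

Other algorithms are now known to have regret linear in the delay [4]. It has remained unclear whether the quadratic cost of WOFTRL comes from its analysis or from the algorithm. Experiments in unconstrained zero-sum games point to the analysis, since the best step size there scales as $m^{-3/2}$ rather than $m^{-2}$ [5]. We show that in general-sum games the cost comes from the algorithm. Our contributions are the following.

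- **The quadratic bound is tight for every regularizer.** Thm. 4 gives a game, independent of the delay, learning rate, and horizon, in which second-order prediction errors accumulate forever. Six players with two actions suffice. For the entropic regularizer, two players with eight actions suffice.
- **Doubling the weight is optimal.** Cor. 7 gives social regret $O(n^2/(n-m))$ for every $n>m$, which is $O(m)$ at $n=2m$.
- **The whole phase diagram is determined.** Thm. 9 gives matching bounds for all $(m,n,T)$. Cor. 10 improves the individual regret at $n=m+1$ from $O(m^{3/2}T^{1/4})$ [3] to $O(mT^{1/4})$, where the factor $m$ is optimal.
- **Zero-sum games are easier.** With the entropic regularizer and $n=m+1$, Thm. 11 gives social regret $O(m^{3/2})$.

**Related works:** The lower bound in [3] is $\Omega(\sqrt T)$ for $n=1$ in unconstrained Matching Pennies. Running independent copies of an undelayed learner goes back to [6]. As reported in [4], Zhuang et al. used this device to obtain $\tilde O(m)$ regret in zero-sum games, together with an $\Omega(m)$ lower bound. Esposito et al. [4] attain the optimal rate under arbitrary delays by regularizing toward several past iterates. The rate $O(m)$ is therefore already known for other algorithms. Our contribution is the characterization of WOFTRL, including lower bounds that are superlinear in $m$.

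Optimism under delay is also studied in [7, 8, 9], and the idea of enlarging the optimistic step appears in [8, 9]. Predicting beyond the delay was shown to speed up convergence in unconstrained bilinear games in [5]. Without delay, Dagan et al. [10] use oscillating games to lower-bound the individual regret of Optimistic Hedge. A lower bound on social regret must also control the negative regret of the players who generate the oscillation. Our upper bound combines convexity inequalities at many lags, which is the idea of Zames–Falb multipliers in control theory [11, 12].

## 2 Setting

There are $N$ players, each with an action set $\mathcal A$ of size at least two and with payoffs in $[-1,1]$. Player $i$ has a mixed strategy $x_i$ and a vector of expected rewards $u_i(x)$. Symbols without a player index denote concatenations, and $\|\cdot\|$ is the Euclidean norm. Fix $L\ge1$, depending only on $N$ and $|\mathcal A|$, such that $\|u(x)\|\le L$ and $\|u(x)-u(x')\|\le L\|x-x'\|$.

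### 2.1 WOFTRL with Time Delay

The regularizer $h$ is continuous and $1$-strongly convex on the simplex, with minimum $0$ and maximum $h_{\max}$. Its conjugate is $h^*(y)=\max_x\{\langle x,y\rangle-h(x)\}$. The delay $m\ge1$ and the weight $n\ge0$ are integers. We write

$$d=m+1,\qquad D=n+d,\qquad \lambda=d(d+1)/2,\qquad \Delta v^t=v^t-v^{t-1}.$$

**Definition 1** (WOFTRL [3]). With learning rate $\eta>0$, each player uses

$$y_i^t=\eta\Big(\sum_{s\le t-d}u_i^s+n\,u_i^{t-d}\Big),\qquad x_i^t=\nabla h^*(y_i^t),$$

where $u^t=u(x^t)$ for $t\ge1$ and $u^t=0$ for $t\le0$.

### 2.2 Worst-Case Social Regret

**Definition 2** (Regret). Let $\mathrm{Reg}_i(T)=\max_{x_i}\sum_{t=1}^T\langle x_i-x_i^t,u_i^t\rangle$ and $\mathrm{RegTot}(T)=\sum_i\mathrm{Reg}_i(T)$. We denote by $R=R(m,n,\eta,T)$ the supremum of $\mathrm{RegTot}(T)$ over all games.

All constants, including those in $O$, $\lesssim$, and $\asymp$, depend only on $N$, $|\mathcal A|$, and $h$. Lower bounds assume $N\ge6$, while upper bounds hold for every $N$. When regret grows linearly, its slope will be governed by

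$$\rho:=\eta\,(m+1-n)_++\eta^2D^2 .$$

## 3 Issue by Second-Order Prediction Error

Our examples are *binary*. Fix a set $\mathcal B\subset\mathcal A$ consisting of one action or of all actions but one. Player $i$ receives a scalar reward $u_i$ for actions in $\mathcal B$ and zero otherwise. Its score $y_i$ is then a scalar, and it plays in $\mathcal B$ with probability $x_i=\sigma(y_i)$, where

$$\sigma=\Psi',\qquad \Psi(y)=h^*(y\mathbf 1_{\mathcal B}).$$

The function $\sigma$ is nondecreasing and $1$-Lipschitz. We have $\Psi(0)=0$ and $y_+-h_{\max}\le\Psi(y)\le y_+$. Hence $\sigma(-\infty)=0$, $\sigma(\infty)=1$, and $\int_{-\infty}^0\sigma\le h_{\max}$. Replacing $\mathcal B$ by its complement if necessary, we assume $\sigma(0)\ge1/2$.

We use players $1,2,3,1',2',3'$ and list only the rewards of the unprimed ones. The primed rewards are obtained by exchanging primed and unprimed indices, so $x_{i'}^t=x_i^t$ in every round. Unlisted rewards are zero.

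**Example 3** (Matching Pennies with coordination and a brake). For parameters $\beta,\gamma,\varepsilon>0$, let

$$u_1=\big(x_{2'}-\tfrac13\big)+\gamma\big(x_{1'}-\tfrac13\big)-\gamma\beta\big(x_{3'}-\sigma(0)\big),\qquad u_2=-\big(x_{1'}-\tfrac13\big),\qquad u_3=\varepsilon u_1 .$$

At $\gamma=0$, players $1$ and $2'$ play a biased Matching Pennies. The coordination term between $1$ and $1'$ makes their cycle expand. The slow players $3$ and $3'$ react appreciably only to large cycles, and they stop the expansion, as in a van der Pol oscillator.

**Theorem 4** (Linear social regret). *For every $h$, there are $\beta,\gamma,\varepsilon$, and constants $\eta_0,c,C>0$ such that Exm. 3 has payoffs in $[-1,1]$ and the following property. Suppose that $\eta D\le\eta_0$, and that either*

- *$n\le m$, or*
- *$m<n\le2m$ and $\eta\ge C(n-m)/n^2$.*

*Then $\mathrm{RegTot}(T)\ge c\rho T-CD$ for all $T$.*

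*Proof Sketch.* On the time scale $\eta t$, the scores follow the undelayed flow $\dot y=u(\sigma(y))$, which stays in an annulus. Social regret accumulates at approximately the rate

$$\big(m-n+\tfrac12\big)\langle\dot x,u\rangle+\lambda\eta\,\langle\dot x,\dot u\rangle .\tag{1}$$

Both inner products have positive averages in the annulus. See Appendix B for the full proof. ∎

**Interpretation of Thm. 4:** The first term of Eq. (1) is the cancellation between delay and weight found in [3]. At $n=m+1$, it leaves a margin of order one. The second term arises because rewards keep changing during the delay, and it has order $m^2\eta$. In poly-matrix zero-sum games, $\langle\dot x,\dot u\rangle=0$, so this term is invisible. Coordination makes it positive: a player who switches actions fails to anticipate that its partner is switching too.

The next theorem covers very small and very large learning rates (see Appendix C for the proof).

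**Theorem 5** (Extreme learning rates). *We always have $R\gtrsim\min\{T,1/\eta\}$. There is a constant $C_0$ such that $R\gtrsim T$ whenever $\eta D\ge C_0$.*

## 4 Constant Social Regret

The Regret bounded by Variation in Utilities (RVU) property [2] compares consecutive rounds. To benefit from a surplus of weight, we compare rounds at many lags. Define

$$K=3(n-d)_++1,\qquad Z=\frac{K(K+1)}2,\qquad V(v)=\frac1Z\sum_{j=1}^K\sum_{t=j+1}^T\|v^t-v^{t-j}\|^2 .$$

**Theorem 6** (Multi-lag RVU property). *Let $n>m$ and $\Lambda=15n^2/K$. Then*

$$\mathrm{Reg}_i(T)\le\frac{h_{\max}+1}{\eta}+\eta\Lambda^2\big(V(u_i)+2L^2\big)-\frac{V(x_i)}{4\eta}.$$

*Proof Sketch.* Averaging convexity inequalities over the lags $1,\dots,K$ amounts to adding an artificial random delay. Our choice of $K$ makes the mean total delay exactly $n$, so the first-order prediction error vanishes. Parseval's identity bounds the remainder. See Appendix D for the full proof. ∎

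**Corollary 7** (Constant social regret for every $n>m$). *If $n>m$ and $\eta\le(n-m)/(30Ln^2)$, then $\mathrm{RegTot}(T)\le N(h_{\max}+2)/\eta$. In particular, $n=2m$ and $\eta=1/(120Lm)$ give social regret $O(m)$.*

*Proof.* Since $K\ge n-m$, we have $\eta\Lambda^2L^2\le1/(4\eta)$. Sum Thm. 6 over the players and use $V(u)\le L^2V(x)$. ∎

The following bound holds for all weights and learning rates (see Appendix E for the proof).

**Theorem 8** (Regret at any learning rate). *We have $\mathrm{Reg}_i(T)\lesssim\min\{T,\,1/\eta+\rho T\}$.*

## 5 Phase Diagram

**Theorem 9** (Tight social regret). *For every regularizer, there is a constant $C$ such that the following hold.*

*(a) If $n>m$ and $\eta\le(n-m)/(30Ln^2)$, then $R\asymp\min\{T,1/\eta\}$.*

*(b) If $n\le m$, or if $n>m$ and $\eta\ge C(n-m)/n^2$, then $R\asymp\min\{T,\,1/\eta+\rho T\}$.*

*(c) With the best learning rate,*

$$\inf_{\eta>0}R\asymp\begin{cases}\min\big\{T,\ \sqrt{(m+1-n)T}+(m^2T)^{1/3}\big\},&n\le m,\\[3pt] \min\big\{T,\ (n^2T)^{1/3},\ n^2/(n-m)\big\},&n>m.\end{cases}$$

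*Proof.* Part (a) follows from Thm. 5 and Cor. 7. The upper bound in (b) is Thm. 8. If $\eta D\ge C_0$, the lower bound in (b) is Thm. 5.

Suppose then that $\eta D<C_0$. Multiplying all rewards by $\alpha$ produces the play of the original game at learning rate $\alpha\eta$, with regret multiplied by $\alpha$. Scale Exm. 3 by $\alpha=\min\{1,\eta_0/C_0\}$. If $n>m$, the hypothesis of (b) gives $(n-m)/n\le C_0/C$. Thus, for large $C$, we have $n\le2m$, and Thm. 4 applies at rate $\alpha\eta$. It also applies if $n\le m$. In both cases, $R\ge c\rho T-O(D)$. Since $D\lesssim1/\eta$, combining this with $R\gtrsim\min\{T,1/\eta\}$ proves (b).

For (c), note that

$$\inf_\eta\,(1/\eta+\rho T)\asymp\sqrt{(m+1-n)_+T}+(D^2T)^{1/3}.$$

The upper bounds follow from Thm. 8 and (a). The lower bounds follow from (b), except when $n>m$ and $\eta<C(n-m)/n^2$. In that case, Thm. 5 gives $R\gtrsim\min\{T,n^2/(n-m)\}$. ∎

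**Interpretation of Thm. 9:** For long horizons, the optimally tuned social regret is as follows.

| Weight | $n=1$ | $n=m$ | $n=m+1$ | $n=2m$ | $n\ge2m$ |
|---|---|---|---|---|---|
| Social regret | $\Theta(\sqrt{mT})$ | $\Theta(\sqrt T)$ | $\Theta(m^2)$ | $\Theta(m)$ | $\Theta(n)$ |

At $n=m+1$, the quadratic cost is reached at $T\asymp m^4$. No algorithm beats order $m$, because the first $m+1$ rounds are played without feedback.

**Remark on two-player games:** For the entropic regularizer, Thm. 9 also holds with two players and $\mathcal A=\{0,1\}^3$. In each of our examples, let one player control the unprimed bits and the other control the primed bits. Give action $a$ the reward $\frac13\sum_i a_iu_i$. Exponential weights factorize over the bits, and regret is additive over them. The social regret is therefore one third of that in the six-player game at learning rate $\eta/3$.

**Corollary 10** (Individual regret). *For $n>m$, a suitable learning rate gives*

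$$\mathrm{Reg}_i(T)\lesssim \frac{n}{(n-m)^{1/4}}\,T^{1/4}.$$

*Among bounds valid for all $T$ and all games with $N\ge6$, the coefficient of $T^{1/4}$ is optimal up to a constant. It is $\Theta(m)$ for $n=m+1$ and $\Theta(m^{3/4})$ for $n=2m$.*

*Proof.* Let $T_0=n^4/(n-m)^3$. For $T\le T_0$, Thm. 8 with $\eta=(n^2T)^{-1/3}$ gives $O((n^2T)^{1/3})$, which is within the claim.

For $T>T_0$, take $\eta=(30L)^{-1}\big((n-m)/(n^4T)\big)^{1/4}$. This satisfies the condition of Cor. 7. Lem. A1(ii) gives $V(u_i)\lesssim K\eta^2T+1$. Thm. 6 then gives $\mathrm{Reg}_i(T)\lesssim1/\eta+\eta^3n^4T/(n-m)$, as required.

At $T=\lceil T_0\rceil$, Thm. 9(c) forces some player's regret to be $\Omega(n^2/(n-m))$, which matches the bound. ∎

## 6 Social Regret in Poly-Matrix Zero-Sum Games

In a poly-matrix zero-sum game, $u(x)=Ax$ with $A^{\mathrm T}=-A$. The second term of Eq. (1) vanishes, and the entropic regularizer is smooth enough to take advantage of this.

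**Theorem 11** (Subquadratic regret). *Let $h$ be the entropic regularizer and $n=m+1$. For a sufficiently small constant $c>0$, the learning rate $\eta=c\,d^{-3/2}$ gives $\mathrm{RegTot}(T)=O(m^{3/2})$ in every poly-matrix zero-sum game.*

*Proof Sketch.* Skew-symmetry replaces one first difference in the error term by a second difference. Under exponential weights, this gains a factor $\eta$ at the cost of a factor $d$. See Appendix F for the full proof. ∎

## 7 Conclusion

The weight $n=m+1$ cancels the delay to first order, but leaves too little margin for the second-order error. Its worst-case social regret is $\Theta(m^2)$ for every regularizer, whereas $n=2m$ gives $\Theta(m)$.

Our results concern a learning rate that is constant in time and common to all players. We have not determined whether the exponent $3/2$ in Thm. 11 is tight, or whether two players suffice in Thm. 9 for every regularizer.

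# Appendix

## A Basic Estimates

Def. 1 gives $y^t=0$ for $t\le d$, and

$$\Delta y^t=\eta\,(u^{t-d}+n\Delta u^{t-d}).\tag{A1}$$

Since $\nabla h^*$ is $1$-Lipschitz,

$$\|x^t-x^{t-j}\|\le\|y^t-y^{t-j}\|,\qquad \|u^t-u^{t-j}\|\le L\|y^t-y^{t-j}\|+L\,\mathbf 1[1\le t\le j].\tag{A2}$$

We use two standard facts. A convex function $f$ with a $1$-Lipschitz gradient satisfies

$$f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac12\|\nabla f(y')-\nabla f(y)\|^2.\tag{A3}$$

If $e^0=0$, summation by parts gives

$$\sum_{t=1}^T\langle v^t,\Delta e^t\rangle=\langle v^T,e^T\rangle-\sum_{t=1}^T\langle\Delta v^t,e^{t-1}\rangle.\tag{A4}$$

**Lemma A1** (Stability). *Suppose $\eta nL\le1/2$.*

*(i) Over any $\ell$ consecutive rounds, $\sum_t\|\Delta y^t\|\le2\eta L(\ell+n)$.*

*(ii) For $j\ge1$, $\big(\sum_{t\le T}\|y^t-y^{t-j}\|^2\big)^{1/2}\le2\eta Lj\sqrt T+\sqrt j$.*

*Proof.* Let $M$ be the supremum of the sums in (i), which is finite because rewards are bounded. Eqs. (A1) and (A2) give $M\le\eta L\ell+\eta nL(M+1)$, proving (i).

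Let $M_j$ be the left side of (ii). Summing Eq. (A1) over $j$ rounds and applying the triangle inequality in $\ell_2$ gives $M_j\le\eta Lj\sqrt T+\eta nL(M_j+\sqrt j)$, proving (ii). ∎

## B Proof of Thm. 4

**Step 1: The undelayed flow.** In Exm. 3, $y_3=\varepsilon y_1$, so the state is $(y,z)=(y_1,y_2)$. Put $g=\sigma-\frac13$ and $b(y)=\sigma(\varepsilon y)-\sigma(0)$. The flow $\dot y_i=u_i$, $x_i=\sigma(y_i)$, becomes

$$\dot y=g(z)+r,\qquad \dot z=-g(y),\qquad r=\gamma\big(g(y)-\beta b(y)\big).\tag{A5}$$

Choose $a<0$ with $g(a)=0$. The function $P(y)=\int_a^yg$ is nonnegative, convex, and $1$-Lipschitz, and it grows linearly in both directions. The energy $E=P(y)+P(z)$ satisfies

$$\dot E=g(y)\,r=\gamma\big(g(y)^2-\beta g(y)b(y)\big).\tag{A6}$$

Its value at the origin is $E_0=2P(0)>0$.

**Lemma A2** (Persistent cycling). *There are $\beta,\gamma,\varepsilon,\kappa>0$ and a compact set $\mathcal C\subset\{E\ge E_0/2\}$, with the origin in its interior, such that $|u_i|\le1$ and the following holds. Every solution of Eq. (A5) starting in $\mathcal C$ with energy $H$ lies in the interior of $\mathcal C$ at time $\kappa H$, and*

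$$\int_0^{\kappa H}\langle\dot x,\dot u\rangle\,ds>0 .$$

*Proof.* Let $I=[a_-,a_+]=\{P\le E_0/16\}$ and $c_0=\min\{|g(a_-)|,|g(a_+)|\}>0$. Choose $C_1$ such that $H\ge E_0/2$ and $P(y)\le3H/2$ imply $|y-a|\le C_1H$. Choose $M>0$ with $\sigma(-M/8)\le1/4$. Set

$$\kappa=\frac{16C_1}{c_0}+1,\qquad \beta=384(\kappa+1),\qquad \gamma=\frac{\min\{1/4,\ c_0/2,\ 1/(2\kappa)\}}{1+\beta},$$

and $\mathcal C=\{E_0/2\le E\le2M/\varepsilon\}$. The parameter $\varepsilon\le1$ is chosen last and sufficiently small. Constants in this proof do not depend on it.

We have $|r|\le\gamma(1+\beta)$, so $|u_i|\le1$. Also, $|E-H|\le H/2$ throughout $[0,\kappa H]$.

*Rotation.* If one coordinate lies in $I$, the other has $P\ge H/2-H/8>H/4$. It therefore lies outside $I$, at distance more than $H/4$ from $a$. Thus the solution always belongs to one of four half-planes, on which

$$z\ge a_+:\ \dot y\ge\tfrac{c_0}2,\qquad y\ge a_+:\ \dot z\le-c_0,\qquad z\le a_-:\ \dot y\le-\tfrac{c_0}2,\qquad y\le a_-:\ \dot z\ge c_0 .$$

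Each visit to a half-plane lasts at most $4C_1H/c_0$. On leaving the first, we have $z=a_+$, $\dot z\le0$, and $y\notin I$, so $y>a_+$. In the same way, leaving any of the four places the solution in the next one cyclically. Four consecutive exits occur before time $\kappa H$.

Hence $y$ reaches a value below $a-H/4$, and it crosses $I$. During the crossing, $z\notin I$, so $|\dot y|\ge c_0/2$. Thus $x_1$ changes by at least $2c_0$ within time $2|I|/c_0$. Moreover, $g(y)$ is $1$-Lipschitz in time and reaches magnitude $c_0$. By the Cauchy–Schwarz inequality and this Lipschitz bound, there is a constant $c_2>0$ such that

$$\int_0^{\kappa H}\dot x_1^2\,ds\ge c_2,\qquad \int_0^{\kappa H}g(y)^2\,ds\ge c_2.\tag{A7}$$

*Return to the interior.* If $E_0<H<M/\varepsilon$, the bound $|E-H|\le H/2$ suffices.

If $H\le E_0$, then $|y|=O(1)$ and $|b(y)|=O(\varepsilon)$. By Eqs. (A6) and (A7), the energy gains at least $\gamma(c_2-O(\varepsilon))>0$.

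Suppose $H\ge M/\varepsilon$. Since $|\dot y|\le1$, the solution spends time at least $H/8$ in $\{y\le a-H/8\}$. There $b\le-1/4$ and $g\le-1/12$. Everywhere, $gb\ge-\varepsilon|a|$, because $g$ and $b$ can have opposite signs only on $[a,0]$. The change in energy is therefore at most

$$\gamma H\big(\kappa-\beta/384+\beta\kappa\varepsilon|a|\big)<0 .$$

In all three cases, the final energy lies strictly between $E_0/2$ and $2M/\varepsilon$.

*Positivity.* The Matching Pennies terms cancel in $\langle\dot x,\dot u\rangle$. Using $|\dot x_3|\le\varepsilon$ and $|\dot u_1|\le2$, we obtain, almost everywhere,

$$\tfrac12\langle\dot x,\dot u\rangle=\gamma\dot x_1^2-\gamma\beta\dot x_1\dot x_3+\varepsilon\dot x_3\dot u_1\ge\frac\gamma2\dot x_1^2-\Big(\frac{\gamma\beta^2}2+2\Big)\varepsilon^2 .$$

The interval has length $O(1/\varepsilon)$. By Eq. (A7), the integral of the right side is at least $\gamma c_2/2-O(\varepsilon)>0$. ∎

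The game is fixed from now on. We take $\eta_0$ small enough that Lem. A1 applies.

**Step 2: Decomposition of regret.** Fix a player and omit its index. Let $S^t=\sum_{s\le t}u^s$ and

$$e^t=S^t-\frac{y^t}\eta=\sum_{s=t-d+1}^tu^s-nu^{t-d}.$$

Then $|e^t|\le D$, $u^t=\Delta y^t/\eta+\Delta e^t$, and $\mathrm{Reg}(T)=(S^T)_+-\sum_tx^tu^t$. Eq. (A3) gives

$$x^t\Delta y^t\le\Psi(y^t)-\Psi(y^{t-1})+\Delta x^t\Delta y^t-\tfrac12(\Delta x^t)^2 .$$

We also have $\Psi(y^T)/\eta\le(S^T)_++D$. Together with Eq. (A4), these yield

$$\mathrm{Reg}(T)\ge\sum_{t=1}^T\Big[\Delta x^t\Big(e^{t-1}-\frac{\Delta y^t}\eta\Big)+\frac{(\Delta x^t)^2}{2\eta}\Big]-2D .$$

Define

$$f^t=\frac1{\lambda\eta}\sum_{j=1}^dj\,\Delta u^{t-j}=\frac1{\lambda\eta}\sum_{s=t-d}^{t-1}\big(u^s-u^{t-d-1}\big).$$

By Eq. (A1),

$$e^{t-1}-\frac{\Delta y^t}\eta=(m-n)u^{t-d-1}+\lambda\eta f^t-(n+1)\Delta u^{t-d}.$$

The Cauchy–Schwarz inequality, Eq. (A2), and Lem. A1(ii) give $\sum_t|\Delta x^t\Delta u^{t-d}|=O(\eta^2T+1)$. Summing over the players,

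$$\mathrm{RegTot}(T)\ge\sum_{t=1}^T\Big[(m-n)\langle\Delta x^t,u^{t-d-1}\rangle+\frac{\|\Delta x^t\|^2}{2\eta}+\lambda\eta\langle\Delta x^t,f^t\rangle\Big]-O(D+\eta^2DT).\tag{A8}$$

**Step 3: Transfer from the flow.** Write $Y^t=(y_1^t,y_2^t)$. A *window* is an interval $(t_0,t_1]$ with $t_0\ge d+1$, $Y^{t_0}\in\mathcal C$, and $t_1=t_0+\lfloor\kappa E(Y^{t_0})/\eta\rfloor$. Define the following sums over a window:

$$J_1=\sum_t\langle\Delta x^t,u^{t-d-1}\rangle,\qquad J_2=\frac1\eta\sum_t\|\Delta x^t\|^2,\qquad J_3=\sum_t\langle\Delta x^t,f^t\rangle .$$

**Lemma A3** (One window). *There are $\eta_0,c_3>0$ such that, if $n\le2m$ and $\eta D\le\eta_0$, every window satisfies $Y^{t_1}\in\mathcal C$, $\min\{J_1,J_2,J_3\}\ge c_3$, and $J_1\le1/c_3$.*

*Proof.* Suppose not. Then there is a sequence of parameters $(m,n,\eta)$ and windows whose $k$-th member violates the statement with $\eta_0=c_3=1/k$. Pass to a subsequence along which $Y^{t_0}$ converges in $\mathcal C$. Let $y(s),x(s),u(s)$ be the scores, strategies, and rewards of all players under the flow from the limit point. Let $s_*$ be $\kappa$ times the energy of that point.

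Interpolate the discrete scores linearly in $s=\eta(t-t_0)$, obtaining $y_k(s)$. Put $x_k=\sigma(y_k)$ and $u_k=u(x_k)$. In this proof, the subscript $k$ indexes the sequence. We work on $[0,s_*+1]$.

On the cell between rounds $t-1$ and $t$, we have $\dot y_k=u^{t-d}+n\Delta u^{t-d}$. By Lem. A1(i), both $u^{t-d}$ and $u^{t-d-1}$ are within $O(\eta D)$ of $u_k(s)$, and the term $n\Delta u^{t-d}$ has $L^1$ norm $O(\eta D)$. Thus $\dot y_k-u(\sigma(y_k))\to0$ in $L^1$. Grönwall's inequality gives $y_k\to y$ uniformly, and hence also in $W^{1,1}$. By Lem. A2, $Y^{t_1}\in\mathcal C$ for large $k$.

We now use the theorem of Marcus and Mizel [13]: *on a bounded interval, composition with a Lipschitz function $\mathbb R\to\mathbb R$ is a continuous map from $W^{1,1}$ to itself.* It gives $\dot x_k\to\dot x$ in $L^1$. Since rewards are affine, $\dot u_k\to\dot u$ in $L^1$ as well.

Each $\Delta x^t$ is the integral of $\dot x_k$ over its cell. Therefore

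$$J_1\to\int_0^{s_*}\langle\dot x,\dot y\rangle\,ds\ge\int_0^{s_*}\|\dot x\|^2ds>0,$$

where we used that $\sigma$ is nondecreasing and $1$-Lipschitz. This limit is finite.

For any two grid points $s<s'$ of the window, $J_2\ge\|x_k(s')-x_k(s)\|^2/(s'-s)$. Since $x$ is not constant on $[0,s_*]$, we get $\liminf J_2>0$.

Finally, let $f_k(s)=f^t$ on the cell of $t$. Lem. A1(i) and $D\le3d$ show that $f_k$ is uniformly bounded. Put $\ell=(d+1)\eta$, which tends to zero. The value $f_k(s)$ is an average of $\dot u_k$ over $[s-\ell,s]$ against a probability density bounded by $2/\ell$.

On $\{s\ge\ell\}$, replacing $\dot u_k$ by $\dot u$ changes this average by at most $2\|\dot u_k-\dot u\|_{L^1}$ in $L^1$. The averages of $\dot u$ converge boundedly to $\dot u$ at its Lebesgue points. Hence $f_k\to\dot u$ in $L^1$. Since $f_k$ and $\dot x$ are bounded,

$$J_3\to\int_0^{s_*}\langle\dot x,\dot u\rangle\,ds>0 .$$

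These limits contradict the choice of the sequence. ∎

**Step 4: Summation over windows.** Since $Y^{d+1}=O(\eta D)$, it belongs to $\mathcal C$ for small $\eta_0$. By Lem. A3, the rounds after $d+1$ split into consecutive windows of length $O(1/\eta)$. At least $c\eta T-2$ of them end by round $T$.

Each complete window contributes $(m-n)J_1+J_2/2+\lambda\eta J_3$ to Eq. (A8). If $m<n\le2m$, our hypothesis gives $\lambda\eta\ge C(n-m)/8$. For large $C$, the contribution is therefore at least

$$\frac{c_3}2\big(1+(m-n)_++\lambda\eta\big)$$

in both cases of the theorem. This quantity is $O(D)$.

The first $d+1$ rounds and the final incomplete window contribute at least $-O(D)$. Indeed, $\sum_t\|\Delta x^t\|=O(1)$ over these rounds, and $\lambda\eta\|f^t\|=O(d)$. Since $\lambda\asymp D^2$, we conclude that

$$\mathrm{RegTot}(T)\ge c(\eta+\rho)T-O(D+\eta^2DT).$$

After decreasing $\eta_0$, the term $c\eta T$ absorbs $O(\eta^2DT)$. ∎

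## C Proof of Thm. 5

We first find $C_0$ such that $\eta D\ge C_0$ implies $R\ge cT-O(d)$. We use anti-coordination games, in which large steps are known to cause oscillation without delay [14]. Below, $x,y,u$ refer to player $1$, and $S^t=\sum_{s\le t}u^s$.

**Step 1: The case $n\le64d$.** Let $q=1/260$, $\theta=q/200$, and $u_1=q-x_{1'}$. Comparison with the mixed strategy $q$ gives $\mathrm{Reg}_1(T)\ge\sum_t(u^t)^2$. Take $C_0$ large enough that $\sigma(-\theta\eta d)\le\theta$ and $\sigma(\theta\eta d)\ge1-\theta$.

Put $G^t=nq+S^t$. For $t\ge1$,

$$\Delta G^t=q-x^t\le q,\qquad y^{t+d}=\eta(G^t-nx^t).$$

Call $t$ a *reset* if $G^t\le-d/4$. Round $d$ is a reset, since $G^d\le65qd-d/2=-d/4$.

Given a reset $t$, let $t_1$ be the first later round with $G^{t_1}>-\theta d$. Then $t_1>t+d$. For $t+d\le s<t_1+d$, we have $x^s\le\theta$ and $u^s\ge q-\theta$. In particular, $t_1$ is finite.

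For $t_1+\lceil d/3\rceil\le s<t_1+d$,

$$G^s-nx^s\ge-\theta d+(q-\theta)d/3-64\theta d\ge\theta d,$$

so $x^{s+d}\ge1-\theta$. Because $d\ge2$, there are at least $d/2$ such rounds. Hence

$$G^{t_1+2d-1}\le2qd-(1-\theta)d/2\le-d/4,$$

and $t_1+2d-1$ is another reset.

Between these two resets, more than $d$ rounds have $u^s\ge q-\theta$, and fewer than $2d$ do not. Thus at least $T/3-d$ of the first $T$ rounds have this property. This proves $R\ge cT-O(d)$.

**Step 2: The case $n>64d$.** Let $\theta=1/32$ and

$$q=\tfrac12\big(\sigma(\eta n/2)+\sigma(-\eta n/2)\big),\qquad u_1=q-x_{1'}+x_{2'},\qquad u_2=-1 .$$

These rewards lie in $[-2,2]$. Halving them and doubling $\eta$ preserves the play, so the larger range affects only constants. Take $C_0$ large enough that

$$\sigma(-\eta n/8)\le\theta,\qquad \sigma(\eta n/8)\ge1-\theta,\qquad h_{\max}\le\theta\eta n .$$

Then $|q-\frac12|\le\theta/2$. For $t>d$, we have $x_2^t=\sigma(-\eta(n+t-d))\le\theta$. Moreover, $\sum_{t\ge1}x_2^t\le d+h_{\max}/\eta\le d+\theta n$.

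Let block $k\ge0$ consist of the rounds $kd<t\le(k+1)d$. We prove by induction on $t$ that, for $t$ in block $k$,

$$|u^t-(-1)^k/2|\le3\theta,\qquad |S^t|\le n/4.\tag{A9}$$

In block $0$, $u^t=q$ and both claims hold. For $k\ge1$, the induction hypothesis gives

$$(-1)^{k-1}y^t\ge\eta n\big(\tfrac12-3\theta-\tfrac14\big)\ge\eta n/8 .$$

Thus $x^t\ge1-\theta$ for odd $k$ and $x^t\le\theta$ for even $k$. This proves the first claim.

Suppose $S^t>n/4$, and let $t_0<t$ be the last round with $S^{t_0}\le n/8$. For $t_0+d<s\le t$, we have $S^{s-d}>n/8\ge3\theta n$. Hence $y^s\ge\eta n/2$ in odd blocks and $y^s\ge-\eta n/2$ in even blocks. By the definition of $q$, any $2d$ consecutive such rounds have $\sum_s(q-x^s)\le0$. Therefore

$$S^t\le n/8+3d+(d+\theta n)<n/4,$$

a contradiction. The same argument with the inequalities reversed, using $x_2^s\ge0$, excludes $S^t<-n/4$. This proves Eq. (A9).

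For $t>d$, the numbers $q-x^t$ and $u^t$ have the same sign and magnitude at least $1/3$. Hence $\mathrm{Reg}_1(T)\ge(T-d)/9-d$. Players with constant rewards have nonnegative regret, so again $R\ge cT-O(d)$.

**Step 3: Constant rewards.** Let $u_1=-\alpha$ with $\alpha=1/(4+4C_0)$, so that $\mathrm{Reg}_1(T)=\alpha\sum_tx^t$. Since $x^t\ge1/2$ for $t\le d$, we have $R\gtrsim\min\{T,d\}$. Together with Steps 1 and 2, this gives $R\gtrsim T$ when $\eta D\ge C_0$.

If $\eta D<C_0$, then $|y^t|\le\alpha\eta(t+n)\le1/4$ for $t\le1/\eta$. Thus $x^t\ge1/4$ for $t\le\max\{d,1/\eta\}$, which gives $R\gtrsim\min\{T,1/\eta\}$. ∎

## D Proof of Thm. 6

Fix a player and omit its index. Let $x^*$ be its best fixed strategy over the $T$ rounds.

**Step 1: Averaging over lags.** This step holds for all $n\ge0$. The function $F(y)=h(x^*)+h^*(y)-\langle x^*,y\rangle$ is nonnegative, and $F(0)\le h_{\max}$. By Eq. (A3),

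$$\langle x^*-x^t,y^t-y^{t-j}\rangle\le F(y^{t-j})-F(y^t)-\tfrac12\|x^t-x^{t-j}\|^2 .$$

Over $t=1,\dots,T$, the terms in $F$ sum to at most $jh_{\max}$. Define $w^t=(\eta Z)^{-1}\sum_{j=1}^K(y^t-y^{t-j})$. Summing over $j$ gives

$$\mathrm{Reg}(T)\le\frac{h_{\max}}\eta-\frac{V(x)}{2\eta}+\sum_{t=1}^T\langle x^*-x^t,u^t-w^t\rangle.\tag{A10}$$

Let $\tau$ be a random lag with $\Pr(\tau=d+r)=(K-r)/Z$ for $0\le r<K$. Eq. (A1) and direct summation give

$$w^t=\mathbb E\big[u^{t-\tau}+n\Delta u^{t-\tau}\big],\qquad \mathbb E\tau=d+\frac{K-1}3=\max\{n,d\}.\tag{A11}$$

**Step 2: A bound at each frequency.** Now let $n>m$, so that $\mathbb E\tau=n$ and $\tau,K\le3n$. For $\zeta=e^{-\mathrm i\omega}$ with $|\omega|\le\pi$, put

$$W=\big(1+n(1-\zeta)\big)\,\mathbb E\zeta^\tau,\qquad \varphi=\frac1Z\sum_{j=1}^K|1-\zeta^j|^2 .$$

We claim that $|1-W|\le\Lambda\varphi$.

First suppose $K|\omega|\le\pi$. Write

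$$W-1=\mathbb E\big[\zeta^\tau-1+\tau(1-\zeta)\big]+n(1-\zeta)\,\mathbb E[\zeta^\tau-1].$$

The expressions in brackets have moduli at most $\binom\tau2\omega^2$ and $\tau|\omega|$. Hence $|1-W|\le\frac52n^2\omega^2$. Also $|1-\zeta^j|\ge2j|\omega|/\pi$, so

$$\varphi\ge\frac{4(2K+1)}{3\pi^2}\,\omega^2\ge\frac{K\omega^2}4 .$$

The claim follows in this case.

Now suppose $K|\omega|>\pi$. We have $(1-\zeta)\mathbb E\zeta^\tau=\zeta^dZ^{-1}\sum_j(1-\zeta^j)$, whose modulus is at most $4/K$. Thus $|1-W|\le2+4n/K\le10n/K$. Furthermore,

$$Z\varphi=2K+1-\frac{\sin((K+\frac12)\omega)}{\sin(\omega/2)}\ge2K+1-\frac\pi{|\omega|}\ge K+1 .$$

Therefore $\varphi\ge2/K$ and $|1-W|\le5n\varphi\le\Lambda\varphi$.

**Step 3: Parseval's identity.** Set $v^t=x^*-x^t$ and $\bar u^t=u^t$ for $1\le t\le T$, and extend both by zero. By Eq. (A11), replacing $u$ by $\bar u$ leaves $w^t$ unchanged for $t\le T$. Parseval's identity and the Cauchy–Schwarz inequality bound the last sum in Eq. (A10) by

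$$\Lambda\Big(\frac1{2\pi}\int\varphi\,\|\hat v\|^2\,d\omega\Big)^{1/2}\Big(\frac1{2\pi}\int\varphi\,\|\hat{\bar u}\|^2\,d\omega\Big)^{1/2}.$$

The first quantity in parentheses equals $Z^{-1}\sum_j\sum_{t\in\mathbb Z}\|v^t-v^{t-j}\|^2$. For each $j$, at most $2j$ pairs have exactly one index in $[1,T]$. Since $\|v^t\|^2\le2$, this quantity is at most $V(x)+4$. Likewise, the second is at most $V(u)+2L^2$. The whole expression is therefore at most

$$\frac{V(x)+4}{4\eta}+\eta\Lambda^2\big(V(u)+2L^2\big).$$

Substitution into Eq. (A10) completes the proof. ∎

## E Proof of Thm. 8

The bound $\mathrm{Reg}_i(T)\le2T$ always holds. If $\eta DL>1/2$, then $\rho\gtrsim1$ and we are done. Assume $\eta DL\le1/2$, and keep the notation of Appendix D.

By Eq. (A11), $u^t-w^t=\Delta e^t$, where

$$e^t=\mathbb E\Big[\sum_{s=t-\tau+1}^tu^s-nu^{t-\tau}\Big],\qquad \|e^t\|\le2LD .$$

Eqs. (A4) and (A10) give

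$$\mathrm{Reg}(T)\le\frac{h_{\max}}\eta+O(D)+\sum_{t=1}^T\langle\Delta x^t,e^{t-1}\rangle .$$

By Lem. A1(i), the rounds $t\le4D$ contribute $O(D)$. For $t>3D$, all rewards appearing in $e^t$ have positive indices and are within $O(\eta D)$ of $u^t$. Hence

$$e^t=(d-n)_+u^t+O(\eta D^2).$$

If $T>4D$, Lem. A1(i) also gives $\sum_{t\le T}\|\Delta x^t\|=O(\eta T)$. The remaining rounds therefore contribute $O(\rho T)$. Since $D\lesssim1/\eta$, the theorem follows. ∎

## F Proof of Thm. 11

Assume $cL\le1/3$. Implied constants below do not depend on $c$. Define

$$B^t=\sum_i\big[\langle x_i^t,\Delta y_i^t\rangle-h^*(y_i^t)+h^*(y_i^{t-1})\big],\qquad X^2=\sum_{t=1}^TB^t .$$

Eq. (A3) and smoothness give $\frac12\|\Delta x^t\|^2\le B^t\le\frac12\|\Delta y^t\|^2$.

Here $K=1$, and $e^{t-1}=\sum_{j=1}^dj\,\Delta u^{t-j}$ in Appendix E. In Step 1 of Appendix D, we keep the exact Bregman term $B^t$ instead of its lower bound. This gives

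$$\mathrm{RegTot}(T)\le\frac{Nh_{\max}-X^2}\eta+O(d)+\sum_{t=1}^T\sum_{j=1}^dj\,\langle\Delta x^t,\Delta u^{t-j}\rangle.\tag{A12}$$

**Step 1: First differences.** Put $\mu=\eta dL=cL/\sqrt d\le1/3$. By Eqs. (A1) and (A2),

$$\|\Delta y^t\|\le\eta L+\mu\big(\|\Delta y^{t-d}\|+\mathbf 1[t=d+1]\big).$$

Iterating gives $\|\Delta y^t\|\le2\eta L+\mu^3\le3\eta L\le1$ for $t>3d$. In these rounds, $B^t\lesssim\eta\sqrt{B^t}$.

**Step 2: Second differences.** For $\|v\|\le1$, consider $p(s)=\nabla h^*(y+sv)$ on $[0,1]$. Differentiating the softmax gives

$$p_a''=p_a\big((v_a-\langle p,v\rangle)^2-\mathrm{Var}_p(v)\big),\qquad \frac{\mathrm d^2}{\mathrm ds^2}h^*(y+sv)=\mathrm{Var}_p(v).$$

Thus $\|p''\|\le2\mathrm{Var}_p(v)$. Each coordinate of $p$, and hence this variance, changes by at most a constant factor along the segment. The first-order Taylor remainder of $p$ is therefore at most a constant times either Bregman divergence between the endpoints.

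Expand $x^t$ and $x^{t-2}$ around $y^{t-1}$, and use $\|\nabla^2h^*\|\le1$ and Eq. (A1). For $t>5d$,

$$\begin{aligned}\|\Delta^2x^t\|&\le\|\Delta^2y^t\|+O(B^t+B^{t-1})\\&\le\eta L\|\Delta x^{t-d}\|+\mu\|\Delta^2x^{t-d}\|+O(\eta)\big(\sqrt{B^t}+\sqrt{B^{t-1}}\big).\end{aligned}$$

Let $Q^2=\sum_{5d<t\le T}\|\Delta^2x^t\|^2$. Step 1 gives $\|\Delta^2x^t\|=O(\eta)$ for $4d<t\le5d$. Hence $Q\le O(\eta X)+\mu Q+O(\mu\eta\sqrt d)$, and so $Q\lesssim\eta(X+1)$.

**Step 3: Skew-symmetry.** By Lem. A1(i), the rounds $t\le6d$ contribute $O(d)$ to the double sum in Eq. (A12). For $t>6d$,

$$\langle\Delta x^t,\Delta u^{t-j}\rangle=\langle\Delta x^t,A(\Delta x^{t-j}-\Delta x^t)\rangle .$$

The sum of these terms over $t$ is $O(jXQ)$. Their total contribution is therefore

$$O(d^3XQ)=O\big(d^3\eta(X^2+1)\big)=O\big(c^2(X^2+1)/\eta\big).$$

For small $c$, the term $-X^2/\eta$ in Eq. (A12) absorbs the part involving $X^2$. We obtain $\mathrm{RegTot}(T)=O(1/\eta)=O(m^{3/2})$. ∎
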